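\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fl}{\mathrm{Fl}}
\newcommand{\tZ}{\widetilde Z}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Stochastic Network Calculus with Martingales\\ at Every Server of a Tandem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Martingales give accurate backlog and delay bounds for a single server. For tandems of $n$ servers with cross traffic and finite-state Markov-modulated processes, Bouillard's localized analysis uses a martingale at one server and a union bound at each of the others. It requires that the servers upstream of the chosen one have constant rates and that no flow ends there. In the same discrete-time model, we prove explicit non-asymptotic backlog and delay bounds without these two restrictions. Each union bound over time is replaced by a supermartingale argument on a pair of consecutive servers.

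In heavy traffic the critical exponent $\theta^*$ tends to $0$. Under a uniform regularity condition, the union bounds then cost a factor of order at least $(\theta^*)^{-(n-1)}$, whereas our prefactor stays bounded if a fixed relative gap separates the bottleneck from the other servers. If only one server approaches saturation, our prefactor is $1+O(\sqrt{\theta^*})$, wherever that server is. With bounded arrivals and no cross traffic, the bounds are then within a factor $1+O(\sqrt{\theta^*})$ of the stationary violation probabilities, uniformly in the threshold. For a Bernoulli flow crossing two Bernoulli servers, the slower one first, the backlog prefactor is the best possible at every stable load.
\end{abstract}

\section{Introduction}
Latency requirements are often stated as a deadline together with a small probability of missing it. Stochastic Network Calculus (SNC) certifies such requirements from models of the traffic and of the servers. Any pessimism in the certificate is paid for in unused capacity, so the constant in front of an exponential bound matters as well as its decay rate.

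\paragraph{Existing analyses.}
The SNC based on moment-generating functions (MGF)~\cite{Chang,Fidler} writes a violation as a union of events indexed by time variables, and adds their Chernoff bounds. Bouillard, Nikolaus and Schmitt~\cite{BNS} combined it with the Pay-Multiplexing-Only-Once (PMOO) principle to handle cross traffic. Each server contributes one geometric series, whose sum is large at high load.

For one server, this series is avoided by the martingale argument of Kingman~\cite{Kin64}, extended by Duffield~\cite{Duf} and by Poloczek and Ciucu~\cite{PC}; see~\cite{CMR,Fan} for recent single-server refinements. Bouillard~\cite[Theorem~6]{Bou} brought the argument to tandem networks by applying it at one server $h$. This removes one of the $n$ series. The gain is largest when $h$ is the bottleneck, but $h$ can be chosen only if all upstream servers have constant rates and no flow ends before $h$. This is the theorem that we improve.

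For a single flow crossing queues in series, tail asymptotics were obtained by Ganesh~\cite{Ganesh} and Foss~\cite{Foss}. The closest non-asymptotic work is that of Ciucu and Mehri~\cite{CM23,CM25}. They derive polynomial-exponential bounds for tandems of FIFO queues without cross traffic from an integral inequality. They also give sharp closed forms for two queues with exponential service times, which are exact for Poisson arrivals. Their construction for general distributions aims at existence, and its constants contain the same geometric series as the union bound~\cite[proof of Theorem~3]{CM23}.

\paragraph{Contribution of the paper.}
Our main result, Theorem~\ref{th:main}, bounds the backlog and the delay in any stable tandem with cross traffic and integer-valued, finite-state Markov-modulated processes. Its constants are explicit in terms of Perron eigenvalues and eigenvectors.
\begin{itemize}
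\item The critical exponent can be used at a unique bottleneck in any position, with random upstream servers and arbitrary paths along the tandem. (The service of the preceding server must have an exponential moment, which truncation ensures.) Servers and cross flows may be correlated, provided that they are independent of the flow of interest.
\item The geometric series are replaced by factors that are essentially ratios of exponents. For $h=1$ and i.i.d.\ increments, the backlog bound of~\cite{Bou} is one member of our family of bounds.
\item For regular networks in heavy traffic, the prefactor is bounded if the bottleneck is separated from the other servers, and it tends to $1$ if only one server saturates (Theorem~\ref{th:heavy}). For $n\geq2$, the prefactor of~\cite{Bou} diverges in both cases. Propositions~\ref{prop:lower} and~\ref{prop:bern} give matching lower bounds in two settings without cross traffic.
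\end{itemize}
We do not claim that our bound is below that of~\cite{Bou} on every instance, nor that it is tight in the presence of cross traffic.

Several ingredients have precedents. Our key inequality is a variant of the one behind the pathwise proof of Doob's $L^p$ inequality~\cite{ABPST}. Combinations of exponentials adjusted to a reflecting boundary are used by Sezer~\cite{Sezer}, and by Ba\c{s}o\u{g}lu Kabran and Sezer~\cite{KS}, for overflow probabilities of nearest-neighbor tandem walks. Minima of exponentials underlie the subsolutions of Dupuis, Sezer and Wang~\cite{DSW}. Our use of one exponent on each side of the critical one follows the pattern of Marcinkiewicz interpolation.

\paragraph{Organization of the paper.}
Section~\ref{sec:frame} sets up the model. Section~\ref{sec:results} explains the method on two servers and then states the general results. Section~\ref{sec:counter} shows that the formula of~\cite{Bou} becomes false if its restrictions are simply dropped. Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:proofs} contains the proofs.

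\section{Stochastic Network Calculus framework}
\label{sec:frame}
\subsection{Network Calculus formalism}
Time is slotted and amounts of data are non-negative integers. Flow $i$ brings $a_i(v)$ units in slot $v$, and server $j$ offers $s_j(v)$ units of service. We write $A_i(u,t)=\sum_{v=u}^{t-1}a_i(v)$ and $S_j(u,t)=\sum_{v=u}^{t-1}s_j(v)$. The network is empty at time $0$.

Flow 1 is the flow of interest, and $D_1(0,t)$ is the amount of its data that has left the network by time $t$. Its backlog is $q(t)=A_1(0,t)-D_1(0,t)$ and its delay is $d(t)=\inf\{T\in\N : A_1(0,t)\leq D_1(0,t+T)\}$. We treat both through
\[
\Delta(t,L)=A_1(0,t)-D_1(0,t+L),\qquad L\in\N .
\]
Indeed $q(t)=\Delta(t,0)$, and $\{d(t)\geq T\}=\{\Delta(t,T-1)\geq 1\}$ for $T\geq1$.

\subsection{Markov-modulated processes}
A stationary Markov-modulated process (MMP) is a sequence $y(v)=Y_{X(v)}(v)$, possibly vector-valued. Here $X$ is a stationary, irreducible and aperiodic Markov chain on a finite set, each sequence $(Y_x(v))_v$ is i.i.d., and these sequences and $X$ are mutually independent. By stationarity we may let $v$ range over $\Z$. Let $\pi$ be the stationary law of $X$ and $P^r$ the transition matrix of the reversed chain.

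For a real-valued MMP, consider the matrix $(P^r_{x,x'}\E[e^{Y_{x'}(0)}])_{x,x'}$. If it is finite, let $e^{\Lambda}$ be its Perron eigenvalue and $\nu>0$ its right Perron eigenvector, normalized by $\sum_x\pi_x\nu(x)=1$. Otherwise set $\Lambda=+\infty$. Summing over the values of $X(v-1)$ gives the classical identity~\cite{Duf}
\begin{equation}
\label{eq:step}
\E\big[e^{y(v-1)}\nu(X(v-1))\;\big|\;\text{states and increments of the slots }v,v+1,\ldots\big]=e^{\Lambda}\nu(X(v)).
\end{equation}
For a positive vector $w$ we write $\|w\|=\max_x w(x)$. Quotients of vectors are taken entrywise.

\subsection{Tandem network model}
\begin{assumption}[Topology]\leavevmode
\begin{itemize}
\item[$(H_1)$] There are $n$ work-conserving servers. Each flow is served in its own order of arrival, and the multiplexing between flows is arbitrary.
\item[$(H_2)$] There are $m$ flows, and flow $i$ visits the servers $f_i,f_i+1,\ldots,\ell_i$. The set of flows visiting server $j$ is $\fl(j)$.
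\item[$(H_3)$] Flow 1 visits all the servers.
\end{itemize}
\end{assumption}

The \emph{net input} of server $j$ is $g_j(v)=\sum_{i\in\fl(j)}a_i(v)-s_j(v)$, and its \emph{spare capacity} is $\mu_j=-\E[g_j(0)]$.

\begin{assumption}[Processes]\leavevmode
\begin{itemize}
\item[$(H_4)$] The process $a_1$ and the vector $(a_2,\ldots,a_m,s_1,\ldots,s_n)$ are stationary MMPs with finite means, driven by chains $X'$ and $X''$ respectively. Moreover $\mu_j>0$ for all $j$.
\item[$(H_5)$] These two MMPs, with their chains, are independent of each other.
\end{itemize}
\end{assumption}
This includes the stable networks of~\cite{Bou}, where all $m+n$ processes are independent. The only network calculus result that we need is the PMOO service guarantee.

\begin{theorem}[\cite{BNS}; see also {\cite[Theorem~3]{Bou}}]
\label{th:pmoo}
Under $(H_1)$--$(H_3)$, we have $D_1(0,t)\geq\min_{0\leq u\leq t}\{A_1(0,u)+S_{e2e}(u,t)\}$, where
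\[
S_{e2e}(t_1,t_{n+1})=\Big[\min_{t_1\leq t_2\leq\cdots\leq t_{n+1}}\ \sum_{j=1}^nS_j(t_j,t_{j+1})-\sum_{i=2}^mA_i(t_{f_i},t_{\ell_i+1})\Big]_+ .
\]
\end{theorem}

Apply this at time $t+L$. If $\Delta(t,L)\geq b>0$, the minimizing $u$ is smaller than $t$, because $S_{e2e}\geq0$. Hence
\begin{equation}
\label{eq:event}
\exists\, t_1\leq\cdots\leq t_{n+1}=t+L\ \text{ with }t_1<t:\qquad
\sum_{j=1}^n\sum_{v=t_j}^{t_{j+1}-1}g_j(v)-A_1(t,t+L)\geq b .
\end{equation}

For $\vartheta,\delta\geq0$, let $\Lambda_j(\vartheta,\delta)$ and $\nu_j^{\vartheta,\delta}$ be the quantities $\Lambda$ and $\nu$ of the MMP
\[
\vartheta g_j+\delta(g_j-g_{j-1}),
\]
driven by $X=(X',X'')$. By convention $g_0=g_1$ and $\mu_0=\mu_1$. The function $\Lambda_j$ is convex~\cite{Kin61} and vanishes at the origin. Where it is finite near the origin, its slopes there are $-\mu_j$ in $\vartheta$ and $\mu_{j-1}-\mu_j$ in $\delta$.

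Flow 1 cancels in $g_j-g_{j-1}$. By $(H_5)$, the vector $\nu_j^{\vartheta,\delta}$ is therefore a tensor product, and
\begin{equation}
\label{eq:split}
\Lambda_j(\vartheta,\delta)=\Lambda_A(\vartheta)+\Lambda_j^{\circ}(\vartheta,\delta),
\end{equation}
where $\Lambda_A$ belongs to $\vartheta a_1$ and $\Lambda^\circ_j$ to the remaining processes. If all processes are independent, $\Lambda_j$ and $\nu_j^{\vartheta,\delta}$ split further into one term per process. We set
\[
\rho_A(\theta)=\frac{\Lambda_A(\theta)}{\theta},\qquad
\rho_j(\theta)=-\frac{\Lambda_j(\theta,0)}{\theta},\qquad
\theta_j^*=\sup\{\theta\geq0:\Lambda_j(\theta,0)\leq0\}.
\]
The \emph{critical exponent} is $\theta^*=\min_j\theta_j^*$, and a server attaining the minimum is a \emph{bottleneck}.

\paragraph{The localized bound.}
Suppose that all processes are independent and that server $h$ satisfies:
\begin{itemize}
\item[$(H_6)$] every server $j<h$ has a constant rate;
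\item[$(H_7)$] no flow has $\ell_i<h$.
\end{itemize}
For $0<\theta\leq\theta_h^*$ with $\theta<\min_{j\neq h}\theta_j^*$, the backlog bound of~\cite[Theorem~6]{Bou} reads
\begin{equation}
\label{eq:old}
\p(q(t)\geq b)\leq\xi(\theta)\,e^{-\theta b}\prod_{j\neq h}\frac{1}{1-e^{-\theta\rho_j(\theta)}} .
\end{equation}
The constant $\xi(\theta)$ is built from eigenvector entries and equals $1$ for i.i.d.\ increments. The delay bound of~\cite{Bou} is built from the same series. Since $\rho_j(\theta)\leq\mu_j$, the product in~\eqref{eq:old} is at least $\prod_{j\neq h}(\theta^*\mu_j)^{-1}$.

\section{Tandem analysis with martingales at every server}
\label{sec:results}
\subsection{An inequality for two consecutive servers}
For $\vartheta>0$, $\delta\geq0$ and $0<\lambda\leq1$, define
\[
\Gamma(\vartheta,\delta,\lambda)=\sup_{k\in\{1,2,\ldots\}}\ \frac{1-\lambda e^{-(\vartheta+\delta)k}}{1-\lambda e^{-\delta k}} .
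\]
This is finite unless $(\delta,\lambda)=(0,1)$. It takes the place of a geometric series in~\eqref{eq:old}.

\begin{lemma}
\label{lem:key}
Suppose that $\Gamma=\Gamma(\vartheta,\delta,\lambda)$ is finite.
\begin{enumerate}
\item If $\delta=0$, then $\Gamma=1/(1-\lambda)$. If $\delta>0$, then
$\Gamma\leq\frac{1-e^{-(\vartheta+\delta)}}{1-e^{-\delta}}\leq1+\frac{\vartheta}{\delta}$, and the first inequality is an equality when $\lambda=1$.
\item Let $w(y,z)=e^{\vartheta y+\delta(y-z)}$. If $\tilde y\leq y$, $\tilde y-\tilde z\in\Z$ and $z=\max(\tilde z,y)$, then
\[
e^{\vartheta z}-e^{\vartheta\tilde z}+(\Gamma-1)\,w(y,z)\ \leq\ \Gamma\,\big(e^{\vartheta y}-e^{\vartheta\tilde y}\big)+\frac{\Gamma-1}{\lambda}\,w(\tilde y,\tilde z).
\]
\end{enumerate}
\end{lemma}

\subsection{Analysis of a two-server tandem network}
Take $n=2$, i.i.d.\ increments and $L=0$. Reading~\eqref{eq:event} backward from time $t$ gives $q(t)\leq\sup_\tau Z_1(\tau)$, where $Z_1(0)=Z_2(0)=0$ and
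\[
Z_2(\tau)=Z_2(\tau-1)+g_2(t-\tau),\qquad
Z_1(\tau)=\max\big(Z_1(\tau-1)+g_1(t-\tau),\,Z_2(\tau)\big).
\]
Suppose that $\Lambda_1(\theta,0)\leq0$. The process $e^{\theta Z_1}$ would be a supermartingale if $Z_2$ did not push $Z_1$ upward. We compensate for the pushes with a term that decreases when they occur. Choose $\delta$ with $\lambda=e^{\Lambda_2(\theta,\delta)}\leq1$ and $\Gamma=\Gamma(\theta,\delta,\lambda)<\infty$. Lemma~\ref{lem:key} with $\tilde y=y=Z_2(\tau)$ shows that
\[
V(\tau)=e^{\theta Z_1(\tau)}+(\Gamma-1)\,e^{\theta Z_2(\tau)+\delta(Z_2(\tau)-Z_1(\tau))}
\]
is a supermartingale. As $V(0)=\Gamma$, the maximal inequality gives
\[
\p(q(t)\geq b)\leq\Gamma e^{-\theta b}.
\]
The choice $\delta=0$ is~\eqref{eq:old} with $h=1$. At high load $\theta$ is small, and that choice is expensive. A value of $\delta$ comparable to $\theta$ keeps $\Gamma\leq1+\theta/\delta$ bounded.

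If server 2 is the bottleneck and $\theta=\theta_2^*$, a finite $\Gamma$ is in general not available. We then stop $Z_2$ when it reaches some level $\beta$. The probability of reaching $\beta$ is bounded with the exponent $\theta$. The pushes below $\beta$ are counted with a larger exponent $\theta^+$, which server 1 tolerates. A smaller exponent $\theta^-$ is used to estimate their total weight.

\subsection{Main theorem for tandem networks}
\paragraph{Parameters.}
Choose a server $h$, an exponent $\theta>0$, a rate $r\geq0$, and numbers $\delta_1,\ldots,\delta_n\geq0$ with $\delta_1=\delta_h=0$. If $h\geq2$, choose also
\[
0<\theta^-<\theta<\theta^+\qquad\text{and}\qquad0<\delta_*\leq\theta-\theta^- .
\]
Let $\vartheta_j=\theta$ for $j\geq h$ and $\vartheta_j=\theta^+$ for $j<h$. Put
\[
\lambda_j=e^{\Lambda_j(\vartheta_j,\delta_j)+r\vartheta_j},\quad
\nu_j=\nu_j^{\vartheta_j,\delta_j},\qquad
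\lambda_*=e^{\Lambda_h(\theta^-,\delta_*)+r\theta^-},\quad
\nu_*=\nu_h^{\theta^-,\delta_*},
\]
the last two only if $h\geq2$. The parameters are \emph{admissible} if all these $\lambda$'s are at most $1$ and $\Gamma_j=\Gamma(\vartheta_j,\delta_j,\lambda_j)$ is finite for $j\notin\{1,h\}$.

\paragraph{The prefactor.}
With $\xi_j=\|\nu_{j-1}/\nu_j\|$, define
\[
K=K_h\prod_{j>h}\xi_j\Gamma_j .
\]
Here $K_1=\|1/\nu_1\|$. For $h\geq2$, we set $\eta=\theta/\theta^+$ and
\begin{align*}
K_h&=\Big(\frac{\|1/\nu_h\|}{1-\eta}\Big)^{1-\eta}\Big(\frac{R}{\eta}\Big)^{\eta}\ \leq\ \|1/\nu_h\|+R,\\
R&=\Big\|\frac1{\nu_1}\Big\|\,\Big\|\frac{\nu_{h-1}}{\nu_*}\Big\|\,\Big\|\frac{\nu_*}{\nu_h}\Big\|\;
\frac{\theta^+(\theta^+-\theta^-)}{\delta_*(\theta^+-\theta)}\prod_{1<j<h}\xi_j\Gamma_j .
\end{align*}
For i.i.d.\ increments, all the norms equal $1$.

\paragraph{Transforming a network by slowing down servers.}
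A \emph{slowed-down version} of the network is obtained by adding, at some servers, independent one-hop cross flows with i.i.d.\ Poisson increments, keeping all spare capacities positive. This can reduce $K$, because a very fast server $j-1$ forces $\delta_j$ to be small.

\begin{theorem}
\label{th:main}
Assume $(H_1)$--$(H_5)$. Take admissible parameters for the network, or for a slowed-down version of it, and let $K$ be their prefactor. Then for all $t\in\N$, $b>0$ and integers $T\geq1$, flow 1 satisfies, in the original network,
\begin{enumerate}
\item $\p(q(t)\geq b)\leq K\,e^{-\theta b}$;
\item $\p(d(t)\geq T)\leq K\,e^{-\theta}\,e^{-\theta(\rho_A(\theta)+r)(T-1)}$.
\end{enumerate}
\end{theorem}

For the backlog one takes $r=0$. With $h=1$, $r=0$, all $\delta_j=0$ and i.i.d.\ increments, the first statement is exactly~\eqref{eq:old}. The next proposition shows that the whole range of $\theta$ in~\eqref{eq:old} is available at every server.

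\begin{proposition}
\label{prop:range}
Let $h$ be any server. If $h\geq2$, assume that $\E[e^{\epsilon s_{h-1}(0)}]<\infty$ for some $\epsilon>0$. Let $\theta>0$ and $r\geq0$ satisfy $r\leq\rho_h(\theta)$ and $r<\mu_h$, as well as $\theta<\theta_j^*$ and $r<\rho_j(\theta)$ for all $j\neq h$. Then $(h,\theta,r)$ extends to admissible parameters. This holds in particular if $r=0$, $\theta\leq\theta_h^*$ and $\theta<\min_{j\neq h}\theta_j^*$.
\end{proposition}

If $s_{h-1}$ has no exponential moment, it can first be truncated at a high level. This only enlarges the event~\eqref{eq:event}, and it preserves the strict inequalities required of server $h-1$.

\subsection{Accuracy of the bounds}
\label{ssec:acc}
To compare networks of different loads, we use constants that do not degenerate as the load grows.

\begin{assumption}[Regularity]\leavevmode
\begin{itemize}
\item[$(H_8)$] There are $c_0,C_0>0$ and $\vartheta_0\in(0,1]$ such that, for every $j$, we have $\mu_j\leq C_0$ and the following holds on $[0,\vartheta_0]^2$. The function $\Lambda_j$ is $C^2$, its second partial derivatives are at most $C_0$ in absolute value, $\partial_\vartheta^2\Lambda_j(\vartheta,0)\geq c_0$, and $|\ln\nu_j^{\vartheta,\delta}(x)|\leq C_0(\vartheta+\delta)$ for all $x$.
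\end{itemize}
\end{assumption}

For example, suppose that the increments are uniformly bounded, that the transition matrices range over a compact set of irreducible aperiodic matrices, and that the asymptotic variances of the $g_j$ are bounded below by a positive constant. Then $(H_8)$ holds with common constants, by compactness and analyticity of the Perron eigenvalue and eigenvector.

Under $(H_8)$, a small $\mu_j$ implies $2\mu_j/C_0\leq\theta_j^*\leq2\mu_j/c_0$, so heavy traffic means that $\theta^*$ is small. The product in~\eqref{eq:old} is at least $(C_0\theta^*)^{-(n-1)}$. It is at least of order $(\theta^*)^{-2(n-1)}$ when all the spare capacities are comparable.

\begin{theorem}
\label{th:heavy}
Assume $(H_1)$--$(H_5)$ and $(H_8)$, and let $h$ be any server.
\begin{enumerate}
\item Let $\gamma\in(0,1]$ and $0<\theta\leq\min(\theta_h^*,\vartheta_0/2)$, with $(1+\gamma)\theta\leq\theta_j^*$ for all $j\neq h$. The bounds of Theorem~\ref{th:main} hold with this $\theta$, with $r=0$ and with
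\[K\leq C_1\gamma^{-(n-1)},\]
where $C_1$ depends only on $n,c_0,C_0,\vartheta_0$.
\item Let $\mu>0$. There are $\theta_0,C_2>0$, depending only on $\mu,n,c_0,C_0,\vartheta_0$, with the following property. If $\mu_j\geq\mu$ for all $j\neq h$ and $\theta_h^*\leq\theta_0$, the bounds of Theorem~\ref{th:main} hold with $\theta=\theta_h^*$, with $r=0$ and with
\[K\leq1+C_2\sqrt{\theta_h^*}.\]
\end{enumerate}
\end{theorem}

With a fixed gap $\gamma$, the first part gives a bounded prefactor at $\theta=\theta^*$. It also applies without a gap. If $\theta^*\leq\vartheta_0/2$, the choice $\gamma=1/(1+\theta^*b)$ and $\theta=\theta^*/(1+\gamma)$ gives
\[
\p(q(t)\geq b)\leq eC_1(1+\theta^*b)^{n-1}e^{-\theta^*b},
\]
which depends on the load only through $\theta^*b$.

For lower bounds, the servers must not do more than they offer. We call them \emph{exact} if, in slot $v$, server $j$ releases the minimum of $s_j(v)$ and of the data available to it, including the data it receives in that slot.

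\begin{proposition}
\label{prop:lower}
Assume $(H_1)$--$(H_5)$ with exact servers, $m=1$, and $a_1(v)\leq\bar a$ for all $v$. Let $\theta>0$ satisfy $\Lambda_h(\theta,0)=0$. Then for all $b>0$ and $L\in\N$,
\[
\liminf_{t\to\infty}\p(\Delta(t,L)\geq b)\geq\frac{e^{-\theta\bar a}}{\|\nu_h^{\theta,0}\|}\;e^{-\theta(b+\rho_A(\theta)L)} .
\]
\end{proposition}

Under $(H_8)$ and for fixed $\bar a$, the constant in this bound is $1-O(\theta)$. So when both Proposition~\ref{prop:lower} and part~2 of Theorem~\ref{th:heavy} apply, our bounds exceed the stationary violation probabilities by a factor of at most $1+O(\sqrt{\theta^*})$, uniformly in $b$ and $T$.

The factor $\Gamma$ can also be exact at any load.

\begin{proposition}
\label{prop:bern}
Take two exact servers and $m=1$. Let $a_1,s_1,s_2$ be independent i.i.d.\ Bernoulli sequences with respective parameters $0<p_0<p_1<p_2<1$. Theorem~\ref{th:main} holds with $h=1$, $r=0$, $\theta=\theta^*$ and
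\[
K=\frac{(p_2-p_0)(1-p_1)}{(p_2-p_1)(1-p_0)}=\lim_{b\to\infty,\ b\in\N}\ \lim_{t\to\infty}e^{\theta^*b}\,\p(q(t)\geq b).
\]
At the same exponent, the prefactor in~\eqref{eq:old} is $\dfrac{p_1(1-p_1)}{(p_1-p_0)(p_2-p_1)}$.
\end{proposition}

\section{The localized formula with a random upstream server}
\label{sec:counter}
One might hope that $(H_6)$ is only an artifact of the proof of~\eqref{eq:old}. The following example shows that a different formula is needed.

Take two exact servers, one flow with $a_1\equiv1$, and independent i.i.d.\ services. Let $s_1$ equal $0$ or $3$ with probability $1/2$ each. Let $s_2$ equal $0,1,2$ with probabilities $2\epsilon,1-5\epsilon,3\epsilon$. For $\theta=\ln(3/2)$ we have $\E[e^{\theta g_2}]=1$ and $\E[e^{\theta g_1}]=35/36$. Thus server 2 is the bottleneck, and~\eqref{eq:old} with $h=2$ would give $\p(q(t)\geq b)\leq36(2/3)^b$ for every $\epsilon$. This is below $1/2$ for $b\geq11$.

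Now cut the first $t=Mb$ slots into $M$ blocks of length $b$. Suppose that $s_2=1$ in all these slots and that $s_1=0$ throughout some block $[t_1,t_2)$. Then
\[q(t)\geq A_1(t_1,t)-S_1(t_1,t_2)-S_2(t_2,t)=b.\]
This event has probability $(1-5\epsilon)^{Mb}\big(1-(1-2^{-b})^M\big)$. Taking $M$ large and then $\epsilon$ small makes it arbitrarily close to $1$, a contradiction.

The prefactor must therefore depend on how slowly the bottleneck fluctuates compared with the upstream server. In Theorem~\ref{th:main}, this dependence enters through $\delta_*$.

\section{Numerical evaluation}
\label{sec:num}
The values below are direct evaluations of the formulas. No new simulation was run.

\subsection{Two-server case}
We take the two-server example of~\cite{Bou}. The source switches from Off to On with probability $0.7$ and from On to Off with probability $0.1$. In state On it emits Poisson batches of mean $2$. In each slot, server 1 offers $5$ units and server 2 offers $6$ units, each with probability $1/2$, and nothing otherwise. With $\varphi=e^{2(e^\vartheta-1)}$, the number $e^{\Lambda_A(\vartheta)}$ is the larger root of $x^2-(0.3+0.9\varphi)x+0.2\varphi$.

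Choose $h=1$, $r=0$, $\theta=0.1749$ and $\delta_2=0.035$. Then $\lambda_1\approx0.99998$, $\lambda_2\approx0.99259$, $\Gamma_2\approx4.701$, $\xi_2=1$, $\|1/\nu_1\|\approx1.073$ and $\Lambda_A(\theta)\approx0.34454$. Hence $K\leq5.05$, against about $21$ in~\eqref{eq:old}. At violation probability $10^{-4}$, our delay bound is $32$ slots. The values reported in~\cite{Bou} are $54$ for PMOO, $37$ for the localized analysis and $27$ for simulation.

Now exchange the two servers. The bottleneck follows a random server, so the localized analysis can only use $h=1$, and its delay formula gives $44$ slots. In Theorem~\ref{th:main} take $h=2$, $r=0$, $(\theta^-,\theta,\theta^+)=(0.065,0.1749,0.228)$ and $\delta_*=0.027$. Then $\lambda_1\approx0.9989$, $\lambda_2\approx0.99998$, $\lambda_*\approx0.9994$ and $R\approx29.8$. This gives $K\leq24$ and a delay bound of $37$ slots.

\subsection{Increasing the load}
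For the network of Proposition~\ref{prop:bern} with $p_0=1/2$, the backlog prefactors at $\theta^*$ are as follows.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
$(p_1,p_2)$ & localized analysis & Theorem~\ref{th:main} (optimal)\\
\hline
$(0.6,\,0.7)$ & $24$ & $1.6$\\
$(0.51,\,0.52)$ & $2\,499$ & $1.96$\\
$(0.501,\,0.502)$ & $249\,999$ & $1.996$\\
\hline
\end{tabular}
\end{center}

\section{Proofs}
\label{sec:proofs}
\subsection{Proof of Lemma~\ref{lem:key}}
Put $c=\Gamma-1$, so that
\begin{equation}
\label{eq:c}
c=\sup_{k\geq1}\frac{\lambda(1-e^{-\vartheta k})}{e^{\delta k}-\lambda}.
\end{equation}
For $\delta=0$ this equals $\lambda/(1-\lambda)$. For $\delta>0$, we use $1-e^{-\vartheta k}\leq k(1-e^{-\vartheta})$ and $e^{\delta k}-\lambda\geq k(e^\delta-1)$. They give $c\leq(1-e^{-\vartheta})/(e^\delta-1)\leq\vartheta/\delta$, and the first bound is attained at $k=1$ when $\lambda=1$. This proves part 1, and shows that $c\delta\leq\vartheta$ in all cases.

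Let $\psi(u)=1+ce^{-(\vartheta+\delta)u}-(1+c)e^{-\vartheta u}$. Then $\psi(0)=0$ and, for $u\geq0$,
\[
\psi'(u)=e^{-\vartheta u}\big[(1+c)\vartheta-c(\vartheta+\delta)e^{-\delta u}\big]\geq e^{-\vartheta u}(\vartheta-c\delta)\geq0 .
\]
Part 2 is equivalent to
\begin{equation}
\label{eq:psi}
e^{\vartheta z}\psi(z-y)\leq e^{\vartheta\tilde z}+\frac c\lambda\,w(\tilde y,\tilde z)-(1+c)e^{\vartheta\tilde y}.
\end{equation}

Suppose first that $\tilde z\geq\tilde y$. Since $\lambda\leq1$, the right-hand side of~\eqref{eq:psi} is at least $e^{\vartheta\tilde z}\psi(\tilde z-\tilde y)\geq0$. If $z=y$, the left-hand side is $0$. Otherwise $z=\tilde z$ and $0\leq z-y\leq\tilde z-\tilde y$, so the monotonicity of $\psi$ gives~\eqref{eq:psi}.

Suppose now that $\tilde z=\tilde y-k$ for an integer $k\geq1$. Then $z=y$ and the left-hand side is $0$. The right-hand side equals $e^{\vartheta\tilde y}\big[e^{-\vartheta k}-1+c(e^{\delta k}/\lambda-1)\big]$, which is non-negative by~\eqref{eq:c}. \qed

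\subsection{Proof of Theorem~\ref{th:main}}
Fix $t,L\in\N$ and $b>0$. We prove that the event~\eqref{eq:event} has probability at most
\begin{equation}
\label{eq:goal}
K\,e^{-\theta b-\theta(\rho_A(\theta)+r)L}.
\end{equation}
The two statements follow with $L=0$ and with $(b,L)=(1,T-1)$. Slowing down servers increases the $g_j$ and leaves $A_1$ unchanged, so it enlarges~\eqref{eq:event}. We may therefore assume that the parameters are admissible for the network itself.

\paragraph{Step 1: Reversing time.}
We replace the last $L$ arrivals of flow 1 by a constant. Let $\chi(\vartheta)=\alpha\vartheta-\kappa$ be the affine function that agrees with $\Lambda_A$ at $\theta$ and $\theta^+$ if $h\geq2$, and at $0$ and $\theta$ if $h=1$. These values are finite by admissibility. A convex function lies above a secant line outside the interval that defines the line. Hence
\begin{equation}
\label{eq:chi}
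\kappa\geq0,\qquad\chi(\theta)=\theta\rho_A(\theta),\qquad\chi(\vartheta)\leq\Lambda_A(\vartheta)\ \text{ for each exponent $\vartheta\in\{\theta^-,\theta,\theta^+\}$ in use}.
\end{equation}
For $\tau\geq1$ and $v=t+L-\tau$, put
\[
\hat g_j(\tau)=\begin{cases}g_j(v)-a_1(v)+\alpha+r&\text{if }\tau\leq L,\\ g_j(v)&\text{if }\tau>L.\end{cases}
\]
Set $Z_j(0)=0$ and $\tZ_j(0)=-\infty$. For $\tau\geq1$, define
\[
\tZ_j(\tau)=Z_j(\tau-1)+\hat g_j(\tau),\qquad Z_n(\tau)=\tZ_n(\tau),\qquad Z_{j-1}(\tau)=\max\big(\tZ_{j-1}(\tau),Z_j(\tau)\big).
\]
By induction,
\[
Z_j(\tau)=\max_{0=\tau_{n+1}\leq\cdots\leq\tau_j=\tau}\ \sum_{k=j}^n\ \sum_{\tau_{k+1}<u\leq\tau_k}\hat g_k(u).
\]
Taking $\tau_k=t+L-t_k$, we see that~\eqref{eq:event} implies $\sigma_B<\infty$, where
\[
B=b+(\alpha+r)L,\qquad\sigma_B=\inf\{\tau:Z_1(\tau)\geq B\}.
\]
For $\tau\geq1$, all the $\tZ_j(\tau)$ lie in $(\alpha+r)\min(\tau,L)+\Z$, so their differences are integers.

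For $\tau\geq0$, let $v=t+L-\tau$ and $v'=\min(t,v)$. Let $\cF_\tau$ be generated by the states and increments of flow 1 in the slots from $v'$ on, and by those of the other processes in the slots from $v$ on. For $j\in\{1,\ldots,n,*\}$, define the weight
\[
N_j(\tau)=e^{-\kappa\min(\tau,L)}\,\nu_j\big(X'(v'),X''(v)\big).
\]
Then $\E[N_j(0)]=1$ and $N_j(\tau)\geq e^{-\kappa L}/\|1/\nu_j\|$. We claim that for $\tau\geq1$,
\begin{align}
\E\big[e^{\vartheta_j\hat g_j(\tau)+\delta_j(\hat g_j(\tau)-\hat g_{j-1}(\tau))}N_j(\tau)\,\big|\,\cF_{\tau-1}\big]&\leq\lambda_jN_j(\tau-1),\label{eq:drift}\\
\E\big[e^{\theta^-\hat g_h(\tau)+\delta_*(\hat g_h(\tau)-\hat g_{h-1}(\tau))}N_*(\tau)\,\big|\,\cF_{\tau-1}\big]&\leq\lambda_*N_*(\tau-1)\qquad(h\geq2).\label{eq:drift*}
\end{align}
For $\tau>L$, the identity~\eqref{eq:step} shows that the left-hand side of~\eqref{eq:drift} equals $e^{\Lambda_j(\vartheta_j,\delta_j)}N_j(\tau-1)$, and we use $r\geq0$. For $\tau\leq L$, the state of flow 1 does not move. Applying~\eqref{eq:step} to the second MMP alone gives the factor $\exp(\chi(\vartheta_j)+r\vartheta_j+\Lambda_j^\circ(\vartheta_j,\delta_j))$. This is at most $\lambda_j$ by~\eqref{eq:split} and~\eqref{eq:chi}. The proof of~\eqref{eq:drift*} is the same.

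We measure the pushes received by $Z_j$ before a stopping time $\sigma\leq\infty$ by
\[
I_j(\tau)=e^{\vartheta_jZ_j(\tau)}-e^{\vartheta_j\tZ_j(\tau)}\geq0,\qquad
J_j(\sigma)=\E\Big[\sum_{0\leq\tau<\sigma}N_j(\tau)I_j(\tau)\Big].
\]
Note that $I_j(0)=1$ and that $I_n(\tau)=0$ for $\tau\geq1$. Hence $J_n(\infty)=1$.

\paragraph{Step 2: From one server to the next.}
We show that for $j\notin\{1,h\}$ and every stopping time $\sigma$,
\begin{equation}
\label{eq:chain}
J_{j-1}(\sigma)\leq\xi_j\Gamma_j\,J_j(\sigma).
\end{equation}
For such $j$ we have $\vartheta_{j-1}=\vartheta_j$. Let $c=\Gamma_j-1$ and
\[W(\tau)=N_j(\tau)\,e^{\vartheta_jZ_j(\tau)+\delta_j(Z_j(\tau)-Z_{j-1}(\tau))}.\]
For $\tau\geq1$, define $\widetilde W(\tau)$ in the same way with $\tZ$ in place of $Z$. Lemma~\ref{lem:key}, with $y=Z_j(\tau)$ and $z=Z_{j-1}(\tau)$, gives
\[
N_j(\tau)I_{j-1}(\tau)+cW(\tau)\leq\Gamma_jN_j(\tau)I_j(\tau)+\frac c{\lambda_j}\widetilde W(\tau).
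\]
Multiply by $\one_{\tau<\sigma}$. In the last term, bound this indicator by $\one_{\tau-1<\sigma}$, which is $\cF_{\tau-1}$-measurable. By~\eqref{eq:drift},
\begin{multline*}
\E[N_j(\tau)I_{j-1}(\tau);\tau<\sigma]+c\,\E[W(\tau);\tau<\sigma]\\
\leq\Gamma_j\E[N_j(\tau)I_j(\tau);\tau<\sigma]+c\,\E[W(\tau-1);\tau-1<\sigma].
\end{multline*}
At $\tau=0$ the same relation holds without the last term, because $1+c=\Gamma_j$. Induction on $M$ yields
\[
\sum_{\tau\leq M}\E[N_j(\tau)I_{j-1}(\tau);\tau<\sigma]+c\,\E[W(M);M<\sigma]\leq\Gamma_j\sum_{\tau\leq M}\E[N_j(\tau)I_j(\tau);\tau<\sigma].
\]
This induction involves no subtraction, so it is valid in $[0,\infty]$. Dropping the term in $W$, letting $M\to\infty$ and using $N_{j-1}\leq\xi_jN_j$ proves~\eqref{eq:chain}. In particular,
\begin{equation}
\label{eq:Jh}
J_h(\infty)\leq\prod_{j>h}\xi_j\Gamma_j .
\end{equation}

\paragraph{Step 3: A maximal inequality.}
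Let $j\in\{1,h\}$, $\beta\in\R$ and $\sigma'=\inf\{\tau:Z_j(\tau)\geq\beta\}$. We show that for every stopping time $\sigma$,
\begin{equation}
\label{eq:max}
\p(\sigma'<\sigma)\leq e^{\kappa L}\,\|1/\nu_j\|\,e^{-\vartheta_j\beta}J_j(\sigma).
\end{equation}
Put $U(\tau)=N_j(\tau)e^{\vartheta_jZ_j(\tau)}$ and $u_\tau=\E[U(\tau);\tau<\min(\sigma,\sigma')]$, with $u_{-1}=0$. We have $U(\tau)=N_j(\tau)e^{\vartheta_j\tZ_j(\tau)}+N_j(\tau)I_j(\tau)$. The events $\{\tau<\min(\sigma,\sigma')\}$ and $\{\tau=\sigma'<\sigma\}$ are disjoint, and both are contained in $\{\tau-1<\min(\sigma,\sigma')\}\cap\{\tau<\sigma\}$. Since $\delta_j=0$ and $\lambda_j\leq1$, inequality~\eqref{eq:drift} gives
\[
u_\tau+\E[U(\tau);\tau=\sigma'<\sigma]\leq u_{\tau-1}+\E[N_j(\tau)I_j(\tau);\tau<\sigma].
\]
Summing as in Step 2, we get $\E[U(\sigma');\sigma'<\sigma]\leq J_j(\sigma)$. The lower bound on $N_j$ gives~\eqref{eq:max}.

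If $h=1$, apply~\eqref{eq:max} with $\beta=B$ and $\sigma=\infty$. With~\eqref{eq:Jh}, this gives $\p(\sigma_B<\infty)\leq Ke^{\kappa L-\theta B}$, which equals~\eqref{eq:goal} by~\eqref{eq:chi}. From now on, $h\geq2$.

\paragraph{Step 4: Pushes from server $h$ above a given level.}
For $u\in\R$, let
\[
G_u(\tau)=\int_{\tZ_{h-1}(\tau)}^{Z_{h-1}(\tau)}e^{\theta^-(s-u)}\one_{s\geq u}\,ds .
\]
We show that
\begin{equation}
\label{eq:weak}
\E\Big[\sum_{\tau\geq0}N_*(\tau)G_u(\tau)\Big]\leq\frac{\|\nu_*/\nu_h\|}{\delta_*}\,e^{-\theta u}J_h(\infty).
\end{equation}
Let $\omega=1/\|\nu_*/\nu_h\|$, so that $\omega N_*\leq N_h$. Consider the function
\[
\Phi_\tau(y,z)=\min\Big\{N_h(\tau)e^{\theta(y-u)},\ \ \omega N_*(\tau)e^{\theta^-(y-u)+\delta_*(y-z)}\Big\}.
\]
It has three properties.
\begin{enumerate}
\item[(a)] It is locally Lipschitz in $y$. As $\theta^-+\delta_*\leq\theta$, its derivative in $y$ is almost everywhere at most $\theta\Phi_\tau\leq\theta N_h(\tau)e^{\theta(y-u)}$. So for $\tilde y\leq y$,
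\[\Phi_\tau(y,\tilde z)\leq\Phi_\tau(\tilde y,\tilde z)+e^{-\theta u}N_h(\tau)(e^{\theta y}-e^{\theta\tilde y}).\]
\item[(b)] It is non-increasing in $z$. For $u\leq s\leq y$ we have $\theta^-(y-u)+\delta_*(y-s)\leq\theta(y-u)$, so $\Phi_\tau(y,s)$ equals the second term of the minimum. On that interval, $-\partial_s\Phi_\tau(y,s)\geq\delta_*\omega N_*(\tau)e^{\theta^-(s-u)}$. So for $z=\max(\tilde z,y)$,
\[\Phi_\tau(y,z)+\delta_*\omega N_*(\tau)\int_{\tilde z}^ze^{\theta^-(s-u)}\one_{s\geq u}\,ds\leq\Phi_\tau(y,\tilde z).\]
\item[(c)] The conditional expectation of a minimum is at most the minimum of the conditional expectations. By~\eqref{eq:drift} for $j=h$ and by~\eqref{eq:drift*}, for $\tau\geq1$,
\[\E\big[\Phi_\tau(\tZ_h(\tau),\tZ_{h-1}(\tau))\,\big|\,\cF_{\tau-1}\big]\leq\Phi_{\tau-1}(Z_h(\tau-1),Z_{h-1}(\tau-1)).\]
\end{enumerate}
Write $\phi_\tau=\E[\Phi_\tau(Z_h(\tau),Z_{h-1}(\tau))]$. Applying (b), then (a), then (c), we obtain for $\tau\geq1$
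\[
\phi_\tau+\delta_*\omega\,\E[N_*(\tau)G_u(\tau)]\leq\phi_{\tau-1}+e^{-\theta u}\,\E[N_h(\tau)I_h(\tau)].
\]
This also holds for $\tau=0$ with $\phi_{-1}=0$: use (b) with $y=z=0$, bound $\Phi_0(0,\tilde z)$ by $N_h(0)e^{-\theta u}$, and let $\tilde z\to-\infty$. Summing over $\tau$ proves~\eqref{eq:weak}.

\paragraph{Step 5: Changing the exponent.}
Fix $\beta\in\R$ and let $\sigma=\inf\{\tau:Z_h(\tau)\geq\beta\}$. If $\tau<\sigma$ and $I_{h-1}(\tau)>0$, then $Z_{h-1}(\tau)=Z_h(\tau)<\beta$. For every $s<\beta$,
\[
e^{\theta^+s}=(\theta^+-\theta^-)\int_{-\infty}^{\beta}e^{\theta^+u}\,e^{\theta^-(s-u)}\one_{s\geq u}\,du .
\]
Integrating in $s$ between $\tZ_{h-1}(\tau)$ and $Z_{h-1}(\tau)$ gives, on $\{\tau<\sigma\}$,
\[
I_{h-1}(\tau)=\theta^+(\theta^+-\theta^-)\int_{-\infty}^\beta e^{\theta^+u}G_u(\tau)\,du .
\]
Tonelli's theorem and~\eqref{eq:weak} now yield
\begin{equation}
\label{eq:cross}
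J_{h-1}(\sigma)\leq\Big\|\frac{\nu_{h-1}}{\nu_*}\Big\|\,\Big\|\frac{\nu_*}{\nu_h}\Big\|\,\frac{\theta^+(\theta^+-\theta^-)}{\delta_*(\theta^+-\theta)}\,e^{(\theta^+-\theta)\beta}J_h(\infty).
\end{equation}

\paragraph{Step 6: Combining the estimates.}
We have $\p(\sigma_B<\infty)\leq\p(\sigma<\infty)+\p(\sigma_B<\sigma)$. Bound the first term by~\eqref{eq:max} with $j=h$. Bound the second by~\eqref{eq:max} with $j=1$, then by~\eqref{eq:chain} for $1<j<h$, and then by~\eqref{eq:cross}. With $\beta=B-\zeta$, the result is
\[
\p(\sigma_B<\infty)\leq e^{\kappa L-\theta B}J_h(\infty)\Big[\|1/\nu_h\|\,e^{\theta\zeta}+R\,e^{-(\theta^+-\theta)\zeta}\Big].
\]
The bracket is minimal over $\zeta\in\R$ when its two terms are in the ratio $(1-\eta):\eta$, and its minimum is $K_h$. Together with~\eqref{eq:Jh} and~\eqref{eq:chi}, this proves~\eqref{eq:goal}. \qed

\subsection{Proof of Proposition~\ref{prop:range}}
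Take all $\delta_j=0$. Then $\lambda_h\leq1$, and $\lambda_j<1$ for $j>h$. This settles the case $h=1$, so let $h\geq2$.

For $j<h$, the function $\Lambda_j(\cdot,0)$ is convex and finite on $[0,\theta_j^*)$, hence continuous at $\theta$. So $\lambda_j<1$ when $\theta^+$ is close enough to $\theta$.

Since $r<\mu_h$, there is $\theta^-\in(0,\theta/2)$ with $\Lambda_h(\theta^-,0)+r\theta^-<0$. As $-g_{h-1}\leq s_{h-1}$, the Cauchy--Schwarz inequality shows that $\Lambda_h(\theta^-,\delta)$ is finite for small $\delta$. By convexity in $\delta$, we get $\lambda_*\leq1$ for $\delta_*>0$ small enough.

For the last sentence of the proposition, $\theta\leq\theta_h^*$ implies $\Lambda_h(\theta,0)\leq0$ by convexity, together with Fatou's lemma when $\theta=\theta_h^*$. Also, $0<\theta<\theta_j^*$ implies $\Lambda_j(\theta,0)<0$, by convexity and $\mu_j>0$. \qed

\subsection{Proof of Theorem~\ref{th:heavy}}
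Adding Poisson flows of means $e_j\leq C_0$ leaves the eigenvectors unchanged. It adds $e_1(e^\vartheta-1)$ to $\Lambda_1$, and $e_j(e^{\vartheta+\delta}-1)+e_{j-1}(e^{-\delta}-1)$ to $\Lambda_j$ for $j\geq2$. So every slowed-down version satisfies $(H_8)$ with $C=10C_0$ in place of $C_0$. In such a version, with its own spare capacities $\mu_j$, we have on $[0,\vartheta_0]^2$
\begin{align}
\Lambda_j(\vartheta,\delta)&\leq-\mu_j\vartheta+(\mu_{j-1}-\mu_j)\delta+\tfrac C2(\vartheta+\delta)^2,\label{eq:T1}\\
\partial_\delta\Lambda_j(\vartheta,\delta)&\leq\mu_{j-1}+C(\vartheta+\delta).\label{eq:T2}
\end{align}
Moreover, if $\vartheta\leq\bar\vartheta\leq\vartheta_0$ and $\Lambda_j(\bar\vartheta,0)\leq0$, strong convexity gives
\begin{equation}
\label{eq:T3}
\Lambda_j(\vartheta,0)\leq-\tfrac{c_0}{2}\,\vartheta(\bar\vartheta-\vartheta).
\end{equation}

\paragraph{Part 1.}
Slow down each server with $\mu_j>C\theta$ until $\mu_j=C\theta$. By~\eqref{eq:T1}, such a server has $\Lambda_j(2\theta,0)\leq0$. The new network thus satisfies $\mu_j\leq C\theta$ for all $j$, $\Lambda_h(\theta,0)\leq0$, and $\Lambda_j((1+\gamma)\theta,0)\leq0$ for $j\neq h$.

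Take $\theta^-=\theta/2$ and $\theta^+=(1+\gamma/2)\theta$. By~\eqref{eq:T3},
\[
\Lambda_h(\theta^-,0)\leq-c_0\theta^2/8,\qquad\Lambda_j(\vartheta_j,0)\leq-c_0\gamma\theta^2/4\quad(j\neq h).
\]
By~\eqref{eq:T2}, $\partial_\delta\Lambda_j\leq4C\theta$ whenever $\vartheta\leq2\theta$ and $\delta\leq\theta$. Hence the choice
\[\delta_*=\frac{c_0\theta}{32C}\leq\frac\theta2,\qquad\delta_j=\gamma\delta_*\quad(j\notin\{1,h\})\]
is admissible with $r=0$. Lemma~\ref{lem:key} and a direct computation give
\[
\Gamma_j\leq1+\frac{64C}{c_0\gamma},\qquad\frac{\theta^+(\theta^+-\theta^-)}{\delta_*(\theta^+-\theta)}\leq\frac{96C}{c_0\gamma}.
\]
Every eigenvector norm appearing in $K$ is at most $e^{6C_0\theta}\leq e^{3C_0}$. Therefore $K_h=O(\gamma^{-(h-1)})$ and $K=O(\gamma^{-(n-1)})$.

\paragraph{Part 2.}
Let $\theta=\theta_h^*$. Below, ``small'' and the implied constants depend only on $\mu,n,c_0,C_0,\vartheta_0$. For small $\theta$ we have $\Lambda_h(\theta,0)=0$ by continuity, so~\eqref{eq:T1} gives $\mu_h\leq C\theta/2\leq\mu$. Slow down every other server until $\mu_j=\mu$.

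For $j>h$ we then have $\mu_{j-1}\leq\mu_j$. By~\eqref{eq:T1}, the choice $\delta_j=\sqrt{2\mu\theta/C}-\theta$ gives $\lambda_j\leq1$. It also gives $\Gamma_j\leq1+\theta/\delta_j=1+O(\sqrt\theta)$ and $\xi_j\leq1+O(\sqrt\theta)$. If $h=1$, then $K_1\leq1+O(\theta)$ and the proof is complete.

If $h\geq2$, take $\theta^+=\min(\vartheta_0,\mu/C)$ and $\delta_j=0$ for $j<h$. By~\eqref{eq:T1}, $\lambda_j\leq e^{-\mu\theta^+/2}$ for $j<h$, so the corresponding $\Gamma_j$ are bounded. So are all the eigenvector norms. Take $\theta^-=\theta/2$ and $\delta_*=c_0\theta^2/(16\mu)$. For small $\theta$ we have $\delta_*\leq\theta/2$, and~\eqref{eq:T2} gives $\partial_\delta\Lambda_h(\theta^-,\delta)\leq2\mu$ on $[0,\delta_*]$. With~\eqref{eq:T3}, this shows that $\lambda_*\leq1$.

Thus $R=O(\theta^{-2})$, $\|1/\nu_h\|\leq e^{C_0\theta}$, and $\eta=\theta/\theta^+$ with $\theta^+$ fixed. It follows that $K_h\leq1+O(\theta\ln(1/\theta))$, and so $K\leq1+O(\sqrt\theta)$. \qed

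\subsection{Proof of Proposition~\ref{prop:lower}}
With exact servers, $D_1(0,t+L)\leq A_1(0,u)+S_h(u,t+L)$ for all $0\leq u\leq t$. Hence $\Delta(t,L)\geq\max_{k\leq t}Y(k)$, where
\[Y(k)=A_1(t-k,t)-S_h(t-k,t+L).\]
The law of $(Y(k))_{k\in\N}$ does not depend on $t$. So the lower limit is at least $\p(\sigma<\infty)$, where $\sigma=\inf\{k:Y(k)\geq b\}$.

By~\eqref{eq:step}, the process $e^{\theta Y(k)}\nu_h^{\theta,0}(X(t-k))$ is a martingale. By~\eqref{eq:step} and~\eqref{eq:split}, its mean is $e^{\Lambda_h^\circ(\theta,0)L}=e^{-\theta\rho_A(\theta)L}$. Since $Y(0)\leq0$ and the increments of $Y$ are at most $\bar a$, the martingale stopped at $\sigma$ is bounded by $\|\nu_h^{\theta,0}\|e^{\theta(b+\bar a)}$. On $\{\sigma=\infty\}$ it tends to $0$, because $Y(k)/k\to-\mu_h$ almost surely. Dominated convergence gives
\[
e^{-\theta\rho_A(\theta)L}\leq\|\nu_h^{\theta,0}\|\,e^{\theta(b+\bar a)}\,\p(\sigma<\infty),
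\]
which is the claim. \qed

\subsection{Proof of Proposition~\ref{prop:bern}}
Let $o_j=p_j/(1-p_j)$. A Bernoulli variable of parameter $p_j$ has MGF $x\mapsto(1+o_je^x)/(1+o_j)$. Take $e^\theta=o_1/o_0$ and $e^{\delta_2}=o_2/o_1$. Then
\[
\lambda_1=\frac{1+o_1}{1+o_0}\cdot\frac{1+o_0}{1+o_1}=1,\qquad
\lambda_2=\frac{1+o_1}{1+o_0}\cdot\frac{1+o_0}{1+o_2}\cdot\frac{1+o_2}{1+o_1}=1 .
\]
Thus $\theta=\theta_1^*$, and in the same way $\theta_2^*=\ln(o_2/o_0)>\theta$. By Lemma~\ref{lem:key}, $K=\Gamma_2=(o_2-o_0)/(o_2-o_1)$, which is the stated value. The prefactor in~\eqref{eq:old} is the inverse of
\[
1-e^{\Lambda_2(\theta,0)}=\frac{(o_1-o_0)(o_2-o_1)}{o_1(1+o_0)(1+o_2)}=\frac{(p_1-p_0)(p_2-p_1)}{p_1(1-p_1)} .
\]

For the limit we use the product form of Hsu and Burke~\cite{HB}, which we check for our slot convention. When server $j$ has a Bernoulli input of parameter $p_0$, its queue is a birth-and-death chain with invariant law $\pi_j(k)=(1-\varrho_j)\varrho_j^k$, where $\varrho_j=o_0/o_j$. Start from this law. The probability that a slot has a departure and ends with $k$ units in the queue is
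\[p_j\big[p_0\pi_j(k)+(1-p_0)\pi_j(k+1)\big]=p_0\pi_j(k).\]
So the departure is Bernoulli of parameter $p_0$ and independent of the new queue length. It follows that $\pi_1\otimes\pi_2$ is invariant for the pair of queues, which is an irreducible aperiodic chain. Hence $q(t)$ converges in law to $Q_1+Q_2$, with $Q_1\sim\pi_1$ and $Q_2\sim\pi_2$ independent.

Finally $e^{-\theta}=\varrho_1$, so for integer $b$ we have $e^{\theta b}\p(Q_1+Q_2\geq b)=\E[\varrho_1^{-\min(Q_2,b)}]$. As $b\to\infty$, this increases to $(1-\varrho_2)/(1-\varrho_2/\varrho_1)=K$. \qed

\section{Conclusion}
Pairing consecutive servers makes it possible to use martingales along a whole tandem with Markov-modulated cross traffic, and to place the critical exponent at the bottleneck wherever it lies. For regular networks with a separated bottleneck, the prefactor no longer grows with the load.

Three questions remain open. With cross traffic, we start from the PMOO expression for arbitrary multiplexing, and we have not quantified its pessimism for a given scheduler. The constant $K_h$ for $h\geq2$ is not claimed to be optimal at moderate load. Finally, we have not tried to optimize the dependence of the constants on the number of servers.

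\end{document}
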